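# Asymptotically sharp bounds on feedback and interaction irreversibility in bipartite and non-bipartite jump processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spinney, Lizier and Prokopenko extended the second law with feedback to non-bipartite dynamics by including an interaction irreversibility. We determine how far their law can be strengthened near reversibility. We treat stationary irreducible Markov jump processes in which every transition has a reverse, with at most $n$ states per subsystem, escape rates at most $\kappa$, and total entropy production rate $\sigma$. The laws in question read $V\le T$, where $-V$ is a rate of irreversibility and $T$ a rate of transfer entropy. We prove a non-asymptotic inequality which, as $\sigma/|V|\to0$ at a fixed ratio $V/T\notin\{0,1\}$, becomes

$$\sigma\ln\frac{n^\gamma\kappa}{|V|}\ \ge\ (1-o(1))\,V\ln\frac{T}{T-V}.$$

Here $\gamma=1$ for bipartite feedback, $\gamma=2$ when joint transitions are allowed, and $\gamma=3/2$ for the interaction irreversibility itself. Explicit networks attain all three bounds to leading order, for every such ratio. Thus a nearly reversible demon that exploits a fixed fraction of its transfer entropy must be exponentially slow or exponentially large in $V/\sigma$. To exponential order, joint transitions reduce the required number of states to its square root, and no further.

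## I. Introduction

Since the early 2010s it has been understood that the heat a feedback controller can draw from a bath is limited by the information it collects [1–4]. For continuous operation a standard measure of that information is the transfer entropy [5]. The resulting second law was first obtained for bipartite dynamics, in which system and controller never jump together.

Spinney, Lizier and Prokopenko [6] removed this restriction. They assigned an irreversibility to each subsystem and identified a remainder belonging to neither, the *interaction irreversibility*. The bipartite law can fail without this term and is restored by including it. Their result raises two questions. How large can the interaction irreversibility be? And what can a controller achieve with joint transitions that it cannot achieve without them?

*Background.* The transfer entropy in the second law can be replaced by the smaller information flow [3,7], or reduced by a backward transfer entropy [8]. Chétrite, Rosinberg, Sagawa and Tarjus carried the latter refinement over to non-bipartite diffusions [9]. These results introduce further information rates, but do not say how large the correction must be at a given dissipation.

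The closest result we know of in that direction is due to Hartich, Barato and Seifert [10]; see also [11]. They showed that a bipartite sensor whose information flow equals its transfer entropy has efficiency at most one half, and they worked out the trade-off in a linear model. Separately, power–efficiency relations [12,13] force the power to vanish linearly on the approach to reversibility, provided the fluctuations remain bounded. These do not involve the transfer entropy.

*Outline.* We answer both questions for finite stationary jump processes, to leading order near reversibility. Section II fixes the setting. Section III shows that long ascents of the current with mean $V$ must be paid for in transfer entropy, even if they are later undone. Section IV shows that at low dissipation many ascents are undone, and deduces the general inequality. Sections V and VI evaluate it with and without the bipartite assumption. Section VII constructs matching examples.

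The proof borrows three ideas. These are martingale bounds on extrema of entropy production [14], the estimation of dissipation from passages between milestones or Markovian events [15,16], and the relation between interval crossings and truncated variation [17]. We prove the versions that we need.

## II. Irreversibility and information transfer in jump processes

Throughout, $Z_t=(X_t,Y_t)$ is a stationary irreducible Markov jump process on a finite set of pairs $z=(x,y)$, even under time reversal. Its rates satisfy $k(z,z')>0$ if and only if $k(z',z)>0$. Each subsystem has at most $n$ states and each escape rate is at most $\kappa$. We write $p$ for the stationary law and its marginals, and $J(z,z')=p(z)k(z,z')$. Sums over $z,z'$ run over allowed transitions.

For $y'\ne y$ let $k_y(y'|z)=\sum_{x'}k(z,(x',y'))$. The steady-state rates of the total entropy production and of the computational irreversibility of $Y$ [6] are

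$$\sigma=\sum_{z,z'}J(z,z')\ln\frac{k(z,z')}{k(z',z)},\qquad 
\sigma_y=\sum_{z,z':\,y'\ne y}J(z,z')\ln\frac{k_y(y'|z)}{k_y(y|z')}.$$

Exchanging the subsystems defines $k_x$, $\sigma_x$, and the mirror images of the quantities below. The rate of interaction irreversibility is

$$\sigma_{\rm int}=\sigma-\sigma_x-\sigma_y .$$

For bipartite dynamics it vanishes, and $-\sigma_x$ is the rate at which $X$ absorbs heat, in thermal units.

Let $\hat k_t(y')$ be the conditional mean of $k_y(y'|Z_{t-})$ given $Y_{[0,t)}$. The pathwise transfer entropy [18] is

$$\ell^y_t=\sum_{\substack{s\le t\\ Y_s\ne Y_{s-}}}\ln\frac{k_y(Y_s|Z_{s-})}{\hat k_s(Y_s)}-\int_0^t\sum_{y'\ne Y_s}\big[k_y(y'|Z_s)-\hat k_s(y')\big]ds .$$

Its rate is $T_{x\to y}=\lim_{t\to\infty}\langle\ell^y_t\rangle/t$. The limit exists because, by stationarity and Jensen's inequality, the derivative of $\langle\ell^y_t\rangle$ is non-negative and non-increasing. The generalised second law of Ref. [6] reads

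$$\sigma_x+\sigma_{\rm int}+T_{x\to y}\ge0.\tag{1}$$

Our inequalities are invariant under a rescaling of time, so in proving them we take $\kappa=1$. With the convention $k_y(y|z)=1$, define for every transition

$$r_y(z,z')=\frac{k(z,z')}{k_y(y'|z)},\qquad w_y(z,z')=\ln\frac{r_y(z',z)}{r_y(z,z')}.$$

Then $w_y$ is antisymmetric and $\sum Jw_y=\sigma_y-\sigma$. Also,

$$\sum_{x'}r_y(z,(x',y'))\le1\quad\text{for all }z,y'.\tag{2}$$

We treat two choices of observables together.

| | one-way | two-way |
|---|---|---|
| $w$ | $w_y$ | $(w_x+w_y)/2$ |
| $\ell$ | $\ell^y$ | $(\ell^x+\ell^y)/2$ |
| $V=\sum Jw$ | $-(\sigma_x+\sigma_{\rm int})$ | $-(\sigma+\sigma_{\rm int})/2$ |
| $T$ | $T_{x\to y}$ | $(T_{x\to y}+T_{y\to x})/2$ |
| $q(z)$ | $p(y)$ | $\sqrt{p(x)p(y)}$ |

In both cases Eq. (1) and its mirror image give $V\le T$. Finally, $K$ denotes any number satisfying

$$K\ge\kappa,\qquad K\ge\sum_{z,z'}q(z)\,k(z,z')\,e^{w(z,z')}.\tag{3}$$

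## III. Pathwise bounds on transferred information

Let $A_t$ be the sum of $w$ over the jumps in $(0,t]$, and put

$$B_t=\sup_{0\le s\le t}\big[(A_t-A_s)-(\ell_t-\ell_s)\big],\qquad C_t=\sup_{s\ge t}\,(\ell_t-\ell_s).$$

Both are non-negative. The first measures how far the current has outrun the transfer entropy. The second measures how far the transfer entropy will later fall.

**Lemma 1.** *For the one-way choice, every $t\ge0$ and every real $a$,*

$$\Pr(C_t>a\mid Z_{[0,t]})\le e^{-a},\qquad \Pr(Z_t=z,\ B_t>a)\le p(y)\,e^{-a}.$$

*Proof.* The drift of $e^{-\ell_t}$ is $-e^{-\ell_t}$ times the sum of $\hat k_t(y')$ over those $y'$ with $k_y(y'|Z_t)=0$. Hence $e^{-\ell_t}$ is a non-negative supermartingale, and the maximal inequality gives the first claim.

For the second, condition on $Y_{[0,t]}$. Let $\pi_s(x)=\Pr(X_s=x|Y_{[0,s]})$, and let $\lambda(z)$ be the total rate of jumps from $z$ that leave $y$ unchanged. Dividing the joint path density by that of $Y$ shows that $X_{[s,t]}$ has conditional density

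$$\pi_s(X_s)\,e^{\ell_t-\ell_s}\,e^{-\int_s^t\lambda}\prod r_y(z,z'),$$

where the product runs over the jumps $z\to z'$ in $(s,t]$.

Compare this with a process that starts from $x$ at time $t$ and runs backwards along the given path of $Y$. Between jumps of $Y$ it moves with the rates $k$. When a jump of $Y$ is undone it moves from $z'$ to $z$ with probability $r_y(z',z)$, and it is killed if no such move exists. Its density on $[s,t]$ is

$$\mathbf 1[X_t=x]\,e^{-\int_s^t\lambda}\prod r_y(z',z).$$

The likelihood ratio is therefore

$$\mathbf 1[X_t=x]\,\frac{e^{(A_t-A_s)-(\ell_t-\ell_s)}}{\pi_s(X_s)} .$$

As $s$ decreases, this is a non-negative supermartingale of mean at most one. Since $\pi_s\le1$, the maximal inequality gives $\Pr(X_t=x,B_t>a\mid Y_{[0,t]})\le e^{-a}$. Integrating over the event $Y_t=y$ completes the proof. ∎

In particular $\langle A_t-\ell_t\rangle\le\langle B_t\rangle\le1+\ln n$, which recovers Eq. (1). We need a stronger consequence that looks one transition ahead.

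**Lemma 2.** *For either choice, every $t\ge0$ and every $c\ge2$,*

$$\Big\langle\sum_{z'}k(Z_t,z')\,\big(B_t+C_t+w(Z_t,z')-c\big)_+\Big\rangle\le R:=2c^2Ke^{-c}.$$

*Proof.* Let $\alpha=1-1/c$. In the one-way case, Lemma 1 bounds $\Pr(Z_t=z,B_t>a)$ by $\min\{p(z),q(z)e^{-a}\}$. Integrating this tail and that of $C_t$ gives

$$\big\langle\mathbf 1[Z_t=z]\,e^{\alpha(B_t+C_t)}\big\rangle\le\frac{p(z)^{1-\alpha}q(z)^\alpha}{(1-\alpha)^2}.$$

In the two-way case, $B_t+C_t$ is at most the average of its two one-way versions, so the same estimate follows by Cauchy–Schwarz. Hölder's inequality and Eq. (3) now yield

$$\Big\langle\sum_{z'}k\,e^{\alpha(B_t+C_t+w)}\Big\rangle\le c^2\Big(\sum J\Big)^{1-\alpha}\Big(\sum qke^{w}\Big)^{\alpha}\le c^2K .$$

Finally, $(a-c)_+\le e^{\alpha(a-c)}/(e\alpha)\le2e^{-c}e^{\alpha a}$ for all real $a$. ∎

## IV. Entropy production and level crossings

Fix $c\ge2$ and let $\bar w$ be $w$ clipped to $[-c,c]$. Let $\bar A_t$ be the corresponding sum over jumps. Its mean rate is

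$$\bar V=V-\Delta_++\Delta_-,\qquad \Delta_\pm=\sum J\,(\pm w-c)_+ .$$

**Lemma 3.** *If $\bar V\ne0$ and $0<\rho<1/2$, there are $u,d>0$ with $u-d=\bar V$ such that*

$$c\,\sigma\ge(u-d)\ln(u/d),\tag{4}$$

$$u-\rho(u+d)\le T+\Delta_-+R/\rho.\tag{5}$$

The next three subsections prove the lemma by counting crossings of levels spaced $c$ apart.

### A. Subdividing the transitions

We first make it possible to cut a trajectory at a level without counting any jump twice. For each edge with $\bar w(z,z')>0$, call $z$ its lower end and $z'$ its upper end, and insert a midpoint $m$. The midpoint is entered from $z$ at rate $k(z,z')/\rho$ and from $z'$ at rate $k(z',z)/(1-\rho)$. It is left instantly, for $z'$ with probability $\rho$ and for $z$ otherwise. Edges with $\bar w=0$ are unchanged.

Deleting the visits to midpoints recovers $Z$. Call an excursion $z\to m\to z$ from the lower end a *failed attempt* towards $z'$. Given the path of $Z$, these attempts form a Poisson process of intensity $(1-\rho)k(Z_t,z')/\rho$.

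The sequence of visited vertices is a Markov chain. Write $\nu_v$ for the rate of visits to $v$ and $\tilde J(v,v')$ for the fluxes. On a subdivided edge,

$$\tilde J(z,m)=\frac{J(z,z')}{\rho},\quad \tilde J(z',m)=\frac{J(z',z)}{1-\rho},\quad \tilde J(m,z')=\rho\nu_m,\quad \tilde J(m,z)=(1-\rho)\nu_m .$$

Both half-edges carry the original net current, and their logarithmic flux ratios add up to $\ln[J(z,z')/J(z',z)]$. Hence

$$\sum_{v,v'}\tilde J(v,v')\ln\frac{\tilde J(v,v')}{\tilde J(v',v)}=\sigma.\tag{6}$$

### B. The entropy produced by passages

Extend the stationary process to all real times and regard $\bar A_t$ as a height, with $\bar A_0=0$. Place levels at $U+c\mathbb Z$, where $U$ is independent and uniform on $[0,c)$. A visit to a midpoint covers the interval between the heights of its two ends. We call the visit a *hit* if this interval contains a level. Almost surely it contains at most one, and no visited state lies on a level.

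A *passage* is the vertex sequence from one hit to the next. It ends one level higher, one level lower, or on the same level. Since $\bar V\ne0$, hits recur in both directions of time, so every step belongs to exactly one passage.

A given vertex sequence $\omega=(v_0,\dots,v_b)$ is traversed at rate

$$F(\omega)=\prod_{i=0}^{b-1}\tilde J(v_i,v_{i+1})\Big/\prod_{i=1}^{b-1}\nu_{v_i}.$$

Let $\chi_+(\omega)$, $\chi_-(\omega)$ and $\chi_0(\omega)$ be the probabilities, over $U$, that it is a passage of each of the three kinds. The reversed sequence $\omega^\dagger$ satisfies $\chi_\pm(\omega^\dagger)=\chi_\mp(\omega)$ and $\chi_0(\omega^\dagger)=\chi_0(\omega)$. Define

$$u=c\sum_\omega\chi_+F,\qquad d=c\sum_\omega\chi_-F .$$

The level last hit stays within $c$ of $\bar A_t$, so $u-d=\bar V$. Both $u$ and $d$ are positive because every step has a reverse.

Write $F^\dagger(\omega)=F(\omega^\dagger)$. Then $\ln(F/F^\dagger)$ is the sum of the logarithmic flux ratios along $\omega$. Grouping the steps in Eq. (6) into passages gives the absolutely convergent sum

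$$\sigma=\sum_\omega(\chi_++\chi_-+\chi_0)\,F\ln\frac F{F^\dagger}
=\sum_\omega\Big(\chi_++\frac{\chi_0}2\Big)(F-F^\dagger)\ln\frac F{F^\dagger}.$$

Dropping the non-negative $\chi_0$ terms and applying the log-sum inequality proves Eq. (4).

### C. The information transferred during passages

Fix $\tau>0$ and consider the upward and downward passages that end in $[0,\tau]$. Call one *spoiled* if its final midpoint is left for the upper end. This has conditional probability $\rho$, so the mean number of spoiled passages is $\rho\tau(u+d)/c$.

Define a path $\xi$, starting from $\xi_0=0$, by two rules:

- Whenever $\bar A$ falls below $\xi$, lower $\xi$ to $\bar A$.
- At a failed attempt towards $z'$ at time $t$, raise $\xi$ to $\bar A_t+\bar w(Z_t,z')-c$ if that is larger.

Then $\xi\le\bar A$ at all times, and $\xi$ does not depend on $U$. Let $\Xi$ be the sum of its increases on $[0,\tau]$.

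Between adjacent levels $h$ and $h+c$, upward and downward passages alternate. An unspoiled downward passage leads to a state below $h$, and so leaves $\xi<h$. An unspoiled upward passage ends in a failed attempt covering $h+c$, and so leaves $\xi>h$. If $h+c<0$, the first passage across this band is downward. If $h>0$, then $\xi$ starts below $h$.

Consequently, the number of times that $\xi$ rises through a level is at least the number of upward passages, less the number of spoiled passages, less one for the band containing zero. Averaged over $U$, the number of such rises is $\Xi/c$. Therefore

$$\langle\Xi\rangle\ge\tau\,[u-\rho(u+d)]-c.\tag{7}$$

Now group the increases of $\xi$ into maximal runs uninterrupted by a decrease. Run $i$ starts from the value $\bar A_{s_i}$, where $s_i$ is the time of the preceding decrease, or zero if there is none. It ends with a failed attempt towards some $z_i'$ at a time $t_i$. Thus $s_1<t_1<s_2<\dots<t_M\le\tau$ and

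$$\Xi=\sum_{i=1}^M\big[\bar A_{t_i}-\bar A_{s_i}+\bar w(Z_{t_i},z_i')-c\big].$$

With $s_{M+1}=\tau$, the definitions of $B$ and $C$ give

$$A_{t_i}-A_{s_i}\le\ell_{s_{i+1}}-\ell_{s_i}+B_{t_i}+C_{t_i}.$$

We also have $\bar w\le w+(-w-c)_+$ at jumps, $\bar w\le w$ at failed attempts, and $-\ell_{s_1}\le C_0$. Summing over $i$,

$$\Xi\le\ell_\tau+C_0+\sum_{\rm jumps}(-w-c)_++\sum_{\text{failed attempts}}(B_t+C_t+w-c)_+ ,$$

where both sums extend over $[0,\tau]$. This also holds when $M=0$.

The quantities $B_t$ and $C_t$ depend only on the path of $Z$. By the Poisson property and Lemma 2, the last sum therefore has mean at most $\tau R/\rho$. Also $\langle C_0\rangle\le1$. Combining with Eq. (7), dividing by $\tau$ and letting $\tau\to\infty$ proves Eq. (5). ∎

### D. The strengthened second law

Apart from error terms, Lemma 3 says that $u\le T$ and $d\le T-V$. The errors are small once $c$ slightly exceeds $\ln(K/|V|)$. The Appendix estimates them and thereby proves the following.

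**Theorem 1.** *In the setting of Section II, take either choice of observables. Suppose $V\neq0$ and let $K$ satisfy Eq. (3). Then for every $\Lambda\ge\max\{100,\ln(K/|V|)\}$,*

$$\Lambda\,\sigma\ \ge\ 2|V|\,\operatorname{artanh}\frac{(1-\epsilon)|V|}{2T-V},\qquad\epsilon=\frac{12\ln\Lambda}{\Lambda}.\tag{8}$$

**Corollary.** *Along any sequence of such processes with $\sigma/|V|\to0$ and $V/T\to\eta\in(-\infty,1)\setminus\{0\}$,*

$$\liminf\ \frac{\sigma}{|V|}\ln\frac K{|V|}\ \ge\ |\ln(1-\eta)|.\tag{9}$$

*Proof.* If $\ln(K/|V|)$ were bounded above along a subsequence, Eq. (8) with a fixed $\Lambda$ would keep $\sigma/|V|$ away from zero. So we may take $\Lambda=\ln(K/|V|)\to\infty$. Then $\epsilon\to0$, and $2\operatorname{artanh}[|\eta|/(2-\eta)]=|\ln(1-\eta)|$. ∎

It remains to evaluate $K$. This is the only place where the bipartite assumption matters.

## V. Bipartite systems

Take the one-way choice, so that $V=-\sigma_x$ is the rate of heat absorption. A jump of $X$ has $ke^w=k(z',z)$, and a jump of $Y$ has $w=0$. The sum in Eq. (3) is thus the average over $y$ of the sum of the escape rates of the states $(x,y)$. We may take

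$$K=n\kappa.\tag{10}$$

Consider a demon that converts a limiting fraction $\eta\in(0,1)$ of its transfer entropy into extracted heat. Its thermodynamic efficiency is $V/\sigma_y=V/(V+\sigma)$. As this efficiency tends to one, Eq. (9) gives

$$V\le n\kappa\,(1-\eta)^{(1-o(1))V/\sigma}.$$

At fixed size and speed, the power therefore vanishes exponentially in $V/\sigma$. To maintain the power at fixed speed, the number of states must grow exponentially.

## VI. Systems with joint transitions

### A. Feedback

Keep the one-way choice, now with $V=-(\sigma_x+\sigma_{\rm int})$. A transition that changes $y$ has

$$k(z,z')e^{w(z,z')}=k_y(y'|z)\,r_y(z',z)\le k_y(y'|z).$$

Summing over the at most $n$ values of $x'$ costs a further factor of $n$, so we may take

$$K=n^2\kappa.\tag{11}$$

Equations (10) and (11) use only the number of states of $X$. They hold for finite controllers of any size.

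The case $V<0$, on which Eq. (1) is silent, gives a second law for $X$ with no interaction term. Suppose $Q=-\sigma_x>0$ and exchange the subsystems in Theorem 1, so that $V=-(Q+\sigma)$ and $T=T_{y\to x}$. By monotonicity,

$$\Lambda\sigma\ge2Q\,\operatorname{artanh}\frac{(1-\epsilon)Q}{2T_{y\to x}+Q}\qquad\text{for }\Lambda\ge\max\Big\{100,\ \ln\frac{n^2\kappa}{Q}\Big\}.$$

### B. Interaction irreversibility

For the two-way choice,

$$q(z)\,k(z,z')\,e^{w(z,z')}=\big[p(x)p(y)\,k_x(x'|z)\,k_y(y'|z)\big]^{1/2}\,\big[r_x(z',z)\,r_y(z',z)\big]^{1/2}.$$

With $\kappa=1$, each of $k_x(\cdot|z)$ and $k_y(\cdot|z)$ sums to at most $2$, including its diagonal value. The first bracket thus sums to at most $4$. In the second bracket, use $r_x\le1$ and then sum over $x$ using Eq. (2). At most $n^3$ choices of $(z',y)$ remain. By Cauchy–Schwarz we may take

$$K=2n^{3/2}\kappa.\tag{12}$$

Write $T_\Sigma=T_{x\to y}+T_{y\to x}$. Suppose that $\sigma/|\sigma_{\rm int}|\to0$ and that $\sigma_{\rm int}/T_\Sigma$ tends to a non-zero limit in $(-1,\infty)$. Then Eq. (9) reads

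$$\sigma\,\ln\frac{n^3\kappa^2}{\sigma_{\rm int}^2}\ \ge\ (1-o(1))\ \sigma_{\rm int}\ln\Big(1+\frac{\sigma_{\rm int}}{T_\Sigma}\Big).\tag{13}$$

Adding Eq. (1) to its mirror image gives only $\sigma_{\rm int}\ge-\sigma-T_\Sigma$. Equation (13) restricts both signs of the interaction irreversibility.

## VII. Examples

Set $\gamma=1,\ 2,\ 3/2$ in the cases (10), (11), (12) respectively.

**Theorem 2.** *Fix one of the three cases, a ratio $\eta\in(-\infty,1)\setminus\{0\}$, and $\zeta\in[0,1]$. There is a sequence of processes, bipartite in the first case, such that*

$$\frac\sigma{|V|}\to0,\qquad\frac VT\to\eta,\qquad\frac\sigma{|V|}\ln\frac K{|V|}\to|\ln(1-\eta)|,\qquad\frac{\gamma\ln n}{\ln(K/|V|)}\to\zeta .$$

*One can arrange that $n\le6$ when $\zeta=0$, and that $|V|\ge\kappa$ when $\zeta=1$.*

Thus Eq. (9) is attained however the logarithm is divided between size and slowness. Taking $\zeta=1$ shows that none of the three exponents can be lowered.

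### A. A common four-stage cycle

Let $\theta=1-\eta$. Choose integers $N\ge2$ and rates $0<\delta\le1$ such that

$$L:=\ln(N^\gamma/\delta)\to\infty,\qquad\gamma\ln N/L\to\zeta .$$

Take $N=2$ if $\zeta=0$ and $\delta=1$ if $\zeta=1$. Put $\mu=L^{-1/2}$. Implied constants below depend only on $\theta$.

The states fall into four classes arranged in a ring, with the following total rates.

| step | $0\to1$ | $1\to2$ | $2\to3$ | $3\to0$ |
|---|---|---|---|---|
| forward | $\delta$ | $\mu$ | $1$ | $1$ |
| backward | $1$ | $\mu$ | $\theta$ | $\delta$ |

Each state divides the relevant rate equally among its neighbours in the target class. In every example the graph between two adjacent classes is biregular, so the stationary law is uniform within classes. The class probabilities $P_i$ and the ring current $j$ obey

$$j=\delta P_0-P_1=\mu(P_1-P_2)=P_2-\theta P_3=P_3-\delta P_0 .$$

Hence $j=\mu(1-\theta)\delta P_0/[1+(2+\theta)\mu]$, the probability $P_0$ is bounded below, and $1-P_0=O(\delta)$. Writing $\phi=\mu P_1$ for the flux of the step $1\to2$, we have

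$$\phi\asymp\mu\delta,\qquad j=(\eta+o(1))\,\phi,\qquad\sigma=j\ln(1/\theta).$$

We shall realise the ring with $n\asymp N$ and $\kappa=3+\theta$ in such a way that

$$V=j\,(L+O(1)),\qquad T\le\phi L+O(\delta).\tag{14}$$

These estimates imply Theorem 2. They give $\ln(K/|V|)=L+O(\ln L)$ and $L\sigma/|V|\to|\ln\theta|$. Since $\delta=o(\phi L)$, they also give $\limsup T/|V|\le1/|\eta|$. Theorem 1 gives $\limsup|V|/(2T-V)\le|\eta|/(2-\eta)$, which is the matching lower bound on $T/|V|$. As $V$ has the sign of $\eta$, it follows that $V/T\to\eta$. Finally, $|V|\asymp\sqrt L$ when $\delta=1$.

To bound $T_{x\to y}$ we use trial rates $g_t(y')$ that depend only on the past of $Y$. Among all such rates, $\hat k$ minimises the mean of

$$\sum_{y'\ne Y_t}\big[k_y\ln(k_y/g)-k_y+g\big],$$

and the minimum is the derivative of $\langle\ell^y_t\rangle$. Our trial rates always have total $O(1)$. In class $0$ they dominate the true rates, with total excess $O(\delta)$. It follows that $T_{x\to y}$ is at most $O(\delta)$ plus the mean cost per unit time, where each jump of $Y$ costs $(\ln(k_y/g))_+$. The same applies to $T_{y\to x}$.

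### B. A bipartite demon

For $i\in\{1,\dots,N\}$, connect the classes $0,1,2,3$ by

$$(0,0)\leftrightarrow(i,0)\leftrightarrow(i,i)\leftrightarrow(0,i)\leftrightarrow(0,0).$$

The system draws a symbol, the controller copies it, and the two are reset in turn. Here $n=N+1$ and $\sigma_y=j\ln(N/\delta)=jL$, so $V=\sigma_y-\sigma=j(L+O(1))$.

Use $g(i)=\delta/N$ when $y=0$, and $g(0)=1$ otherwise. Only the step $1\to2$ has positive cost. Its flux is $\phi$ and its cost is at most $L$. This proves Eq. (14).

### C. A demon with joint transitions

For $i,l\in\{1,\dots,N\}$, with primes marking a second copy of the alphabet, take

$$(0,0)\leftrightarrow(i,0)\leftrightarrow(l,i)\leftrightarrow(0,l')\leftrightarrow(0,0).$$

The controller now reads one symbol in the same transition in which the system draws another. Here $n=2N+1$. The last three steps contribute $0$, $\ln(N/\theta)$ and $\ln(N/\delta)$ to $\sigma_y/j$. Hence $V=j\ln(N^2/\delta)=jL$.

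Choose the trial rates as follows.

- When $y=0$, assign $\delta/N$ to every other symbol.
- When $y=i$, assign $\mu$ to $0$ and $1/N$ to each primed symbol. If the previous value of $Y$ was primed, add $1$ to the rate of returning to it.
- When $y$ is primed the joint state is known, so use the true rates.

The step $1\to2$ costs at most $\ln(N/\delta)$. A step $2\to3$ costs $\ln N$ if it directly follows $1\to2$, and nothing otherwise. Each of these two costly events has flux at most $\phi$, and no other jump has positive cost. This proves Eq. (14).

The first three steps contribute $\ln(\delta/N)$, $-(1-1/N)\ln N$ and $\ln(1/\theta)$ to $\sigma_x/j$. Thus $\sigma_x=-j(L+O(1))$ and $\sigma_{\rm int}=O(\sigma)$. Joint transitions give their full advantage here even though the interaction irreversibility is negligible beside $V$.

### D. Extremal interaction irreversibility

Each subsystem now uses three copies of $\mathbb Z_N$: unprimed, primed and doubly primed. So $n=3N$. The classes are

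$$0:\ (i,i),\qquad1:\ (i,l)\text{ with }i\ne l,\qquad2:\ (i',l')\text{ with }i\ne0,\qquad3:\ (i'',i'').$$

They are connected as follows.

- Each state of class $0$ is joined to every state of classes $1$ and $3$.
- The state $(i,l)$ of class $1$ is joined to $((i-l)',m')$ for all $m\in\mathbb Z_N$.
- The state $(i',l')$ is joined to $((i-l)'',(i-l)'')$.

We also add jumps at rate $1/N$ between any two states of class $0$. These carry no current and change neither $p$ nor $\sigma$. Their purpose is to hide the step $0\to1$ from both subsystems.

The marginal rates give the following contributions.

| step | to $\sigma_x/j$ | to $\sigma_y/j$ |
|---|---|---|
| $0\to1$ | $O(1)$ | $O(1)$ |
| $1\to2$ | $\ln N$ | $0$ |
| $2\to3$ | $\ln[(N-1)/\theta]$ | $\ln[(N-1)/\theta]$ |
| $3\to0$ | $\ln(1/\delta)$ | $\ln(1/\delta)$ |

In the first row, a change of symbol has forward rate $(1+\delta)/N$ and backward rate $1/N$. Summing the table gives $V=(\sigma_x+\sigma_y)/2-\sigma=j(L+O(1))$.

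Use the same trial rates for both subsystems.

- From an unprimed symbol, assign $(1+\delta)/N$ to each other unprimed symbol and $\delta/N$ to each remaining symbol.
- From a primed symbol, assign $\mu/N$ to each unprimed symbol and $1/N$ to each doubly primed one. If the previous symbol was doubly primed, add $1$ to the rate of returning to it.
- From a doubly primed symbol the joint state is known, so use the true rates.

The step $1\to2$ costs at most $\ln(N/\delta)$ for $X$ and $\ln(1/\delta)$ for $Y$. A step $2\to3$ directly following it costs $\ln N$ for each. No other jump has positive cost. Hence $T_\Sigma\le\phi\ln(N^3/\delta^2)+O(\delta)$, which is Eq. (14). This completes the proof of Theorem 2. ∎

## VIII. Discussion and conclusions

We have strengthened the generalised second law of Ref. [6] for finite stationary jump processes, and shown that the strengthened form is optimal to leading order near reversibility. The mechanism is that a nearly reversible machine often runs backwards. The heat it has extracted is then returned, but the transfer entropy it has accumulated is not.

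Because the leading constant is exact, the result distinguishes bipartite from non-bipartite dynamics. At a fixed number of states, both have the same optimal exponent for the decay of power, provided there are enough states for the construction in Section VII B. At power $V\ge\kappa$ they differ. The least possible value of $\ln n$ is then asymptotic to $|\ln(1-\eta)|\,V/\sigma$ for bipartite dynamics, and to half of this when joint transitions are allowed. For the interaction irreversibility, Eq. (13) gives the corresponding optimal trade-off.

Optimality has been proved only to leading order and at a fixed ratio $V/T$. The error term in Eq. (8) is not optimised and is substantial at moderate $\Lambda$. We have also not treated diffusions with correlated noise, for which $n$ and $\kappa$ would have to be replaced by measures of spatial and temporal resolution.

## Appendix: Completion of the proof of Theorem 1

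We first bound the clipped parts of the current. Since $B_t,C_t\ge0$, Lemma 2 gives $\Delta_+\le R$.

For $\Delta_-$, take a transition with $a=w(z,z')-c>0$, and write $J=J(z,z')$, $J'=J(z',z)$ and $\alpha=1-1/c$. Young's inequality for the exponential gives

$$\alpha aJ'\le J'\ln\frac{J'}J-J'+Je^{\alpha a}\le(J'-J)\ln\frac{J'}J+Je^{\alpha a}.$$

Since $p(z)\le q(z)$, Hölder's inequality gives $\sum Je^{\alpha w}\le K$. Summing over these transitions,

$$\Delta_-\le\alpha^{-1}\big(\sigma+Ke^{-\alpha c}\big)\le2\sigma+R .$$

Now put $\beta=\ln\Lambda/\Lambda$ and $H=2T-V$. Since $T\ge\max\{0,V\}$, we have $H\ge|V|$. The right side of Eq. (8) is therefore at most $|V|\ln(2/\epsilon)\le|V|\ln\Lambda$. This proves Eq. (8) when $\sigma\ge\beta|V|$.

Suppose instead that $\sigma<\beta|V|$, and choose

$$c=\Lambda+4\ln\Lambda,\qquad\rho=1/\Lambda .$$

For $\Lambda\ge100$ we have $2c^2\le3\Lambda^2$, so $R\le3|V|/\Lambda^2$. With $\beta'=2\beta+6/\Lambda^2$, it follows that

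$$\Delta_++\Delta_-\le\beta'|V|,\qquad|\bar V|\ge(1-\beta')|V|>0 .$$

Lemma 3 therefore applies. Doubling Eq. (5) and subtracting $u-d=\bar V$ gives

$$(1-2\rho)(u+d)\le H+\Delta_++\Delta_-+2R/\rho\le(1+\beta'+6/\Lambda)\,H .$$

Equation (4) says that $c\sigma\ge2|\bar V|\operatorname{artanh}[|\bar V|/(u+d)]$. By convexity, $b\operatorname{artanh}x\ge\operatorname{artanh}(bx)$ for $0\le b\le1$ and $0\le x<1$. Hence

$$\Lambda\sigma\ge2|V|\operatorname{artanh}\left[\frac{(1-\beta')^2(1-2/\Lambda)}{(1+4\beta)(1+\beta'+6/\Lambda)}\cdot\frac{|V|}{H}\right].$$

The first fraction is at least $1-4\beta-3\beta'-8/\Lambda$, which is at least $1-12\beta$ for $\Lambda\ge100$. This is Eq. (8). ∎

## References

[1] T. Sagawa and M. Ueda, Phys. Rev. E **85**, 021104 (2012).

[2] S. Ito and T. Sagawa, Phys. Rev. Lett. **111**, 180603 (2013).

[3] D. Hartich, A. C. Barato and U. Seifert, J. Stat. Mech. (2014) P02016.

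[4] J. M. Horowitz and H. Sandberg, New J. Phys. **16**, 125007 (2014).

[5] T. Schreiber, Phys. Rev. Lett. **85**, 461 (2000).

[6] R. E. Spinney, J. T. Lizier and M. Prokopenko, *Entropy balance and information processing in bipartite and non-bipartite composite systems*, arXiv:1712.09715.

[7] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[8] S. Ito, Sci. Rep. **6**, 36831 (2016).

[9] R. Chétrite, M. L. Rosinberg, T. Sagawa and G. Tarjus, *Information thermodynamics for interacting stochastic systems without bipartite structure*, arXiv:1905.06216.

[10] D. Hartich, A. C. Barato and U. Seifert, Phys. Rev. E **93**, 022116 (2016).

[11] T. Matsumoto and T. Sagawa, Phys. Rev. E **97**, 042103 (2018).

[12] N. Shiraishi, K. Saito and H. Tasaki, Phys. Rev. Lett. **117**, 190601 (2016).

[13] T. Tanogami, T. Van Vu and K. Saito, *Universal bounds on the performance of information-thermodynamic engine*, arXiv:2305.18914.

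[14] I. Neri, É. Roldán and F. Jülicher, Phys. Rev. X **7**, 011019 (2017).

[15] D. Hartich and A. Godec, *Violation of local detailed balance despite a clear time-scale separation*, arXiv:2111.14734.

[16] J. van der Meer, J. Degünther and U. Seifert, Phys. Rev. Lett. **130**, 257101 (2023).

[17] R. M. Łochowski, *On a generalisation of the Banach indicatrix theorem*, arXiv:1503.01746.

[18] R. E. Spinney, M. Prokopenko and J. T. Lizier, Phys. Rev. E **95**, 032319 (2017).
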